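\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\title{\LARGE \bf A Short Proof of the Popov Mirror-Prox Rate\\ for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the $O(1/T)$ bound of Chakraborty and Nedi\'c on the dual gap of the Popov mirror-prox method for monotone Lipschitz Variational Inequalities (VIs). We give a short, self-contained proof with the same assumptions, step size and constants. The proof follows one scalar: the amount by which the first update of an iteration fails to minimize the objective of the second. Adding this scalar to the Bregman divergence gives a potential that telescopes. Neither Fenchel conjugates nor the Lipschitz continuity of the prox-mapping is needed.
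\end{abstract}

\section{Introduction}

Convex programs, saddle point problems and many games can be written as monotone Variational Inequalities (VIs)~\cite{facchinei}. Two classical algorithms for them are due to Korpelevich~\cite{korpelevich} and Popov~\cite{popov}; the latter evaluates the mapping only once per iteration. Nemirovski's mirror-prox~\cite{nemirovski} carries the first algorithm over to Bregman divergences. The corresponding version of the second was studied by Semenov~\cite{semenov}, and is called optimistic mirror descent in online learning~\cite{chiang,rakhlin}. Chakraborty and Nedi\'c~\cite[Theorem~1]{cn24} proved an $O(1/T)$ bound on its dual gap at the step size $\alpha/(2L)$. Here $L$ is the Lipschitz constant of the mapping, and $\alpha$ is the strong convexity constant of the distance generating function.

The analyses known to us fall into two groups. The first combines the optimality conditions of the updates with Young's inequality. It goes back to~\cite{popov,semenov}, and the basic estimate of the sequel to~\cite{cn24} is also of this kind~\cite[Lemma~4]{cn25}. A recent account, for step sizes below $\alpha/(3L)$, is given in~\cite[Section~5]{orabona}. This argument does not reach $\alpha/(2L)$, as we explain in Section~\ref{sec_rate}.

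The second group obtains the larger step size through an additional lemma, the Lipschitz continuity of the prox-mapping. This tool is used in~\cite{nemirovski,chiang,gidel} and by Hsieh et al.~\cite[Theorem~1]{hsieh}, who obtained the Euclidean form of the bound for step sizes below $1/(2L)$. The proof in~\cite{cn24} belongs to this group. It relies on two lemmas of~\cite{nemirovski} phrased through a Fenchel conjugate, and on a third lemma that sums the residuals. The conjugate can be removed as in Cohen et al.~\cite[Proposition~1]{cohen}, but the lemma on the prox-mapping and the summation of the residuals then remain.

\noindent \textbf{Motivations and Contributions:} We want an argument that needs only the tools of the first group and reaches the step size of the second. {\it We prove Theorem~1 of~\cite{cn24} in full, using no property of the updates other than the three-point inequality.} What makes this possible is the choice of potential. The proofs above correct the Bregman divergence by a weighted squared distance or divergence between iterates. We correct it by a difference of two objective values, with weight one. The analysis then consists of two short chains of inequalities. We have not seen this potential used for the method; the inequalities applied to it are standard.

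\noindent \textbf{Flow of the paper:} Section~\ref{sec_problem} lists the assumptions and proves the three-point inequality. Section~\ref{sec_algo} recalls the method and defines the error that we track. The rate is proved in Section~\ref{sec_rate}. Section~\ref{sec_examples} has two examples, on which the proof does not depend, and Section~\ref{sec_conclusion} concludes.

\noindent \textbf{Notations:} As in~\cite{cn24}, $E$ is a real inner product space of any dimension, and $\|\cdot\|$ is a norm on $E$ that may be unrelated to the inner product. Its dual $E^*$ carries the dual norm $\|\cdot\|_*$, so that $\ip{\xi}{x}\le\|\xi\|_*\|x\|$.

\section{Problem, Assumptions and Preliminaries}\label{sec_problem}

\subsection{VI Problem and Assumptions}
For a nonempty set $X\subseteq E$ and a mapping $F:X\to E^*$, the problem VI$(X,F)$ asks for a point $x^*\in X$ with
\[
\ip{F(x^*)}{x-x^*}\ge 0,\qquad\forall x\in X.
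\]
Our four assumptions are those of~\cite{cn24}.

\begin{assumption}\label{as_set}
$X$ is a compact convex set.
\end{assumption}
\begin{assumption}\label{as_mono}
For all $x,y\in X$, we have $\ip{F(x)-F(y)}{x-y}\ge0$.
\end{assumption}
\begin{assumption}\label{as_lip}
For some $L>0$ and all $x,y\in X$, we have $\|F(x)-F(y)\|_*\le L\|x-y\|$.
\end{assumption}

The accuracy of a point $x\in X$ is measured by the dual gap
\[
G(x)=\max_{u\in X}\ip{F(u)}{x-u}.
\]
Under these assumptions, $G$ is nonnegative and vanishes exactly at the solutions (see~\cite[Section~II]{cn24}).

\subsection{Preliminaries}
The method depends on a function $\psi:X\to\R$ through its Bregman divergence
\[
B_\psi(z,x)=\psi(z)-\psi(x)-\ip{\nabla\psi(x)}{z-x}.
\]

\begin{assumption}\label{as_psi}
$\psi$ has a continuous gradient and, for some $\alpha>0$ and all $z,x\in X$,
\[
B_\psi(z,x)\ge\frac\alpha2\|z-x\|^2 .
\]
\end{assumption}

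Our only tool is the three-point inequality of Chen and Teboulle~\cite{chen}, in the following form.

\begin{lemma}\label{lem_three}
Let Assumptions~\ref{as_set} and~\ref{as_psi} hold. Let $h$ be the sum of $\psi$ and a continuous affine function, and let $p$ minimize $h$ over $X$. Then
\[
h(z)-h(p)\ge B_\psi(z,p),\qquad\forall z\in X.
\]
\end{lemma}
\begin{proof}
Since $h-\psi$ is affine,
\[
h(z)-h(p)=\ip{\nabla h(p)}{z-p}+B_\psi(z,p).
\]
The first term on the right is the derivative of $h$ at its minimizer in a feasible direction, so it is nonnegative.
\end{proof}

\section{Popov Mirror-prox Method}\label{sec_algo}

Algorithm~\ref{algo} below is Algorithm~2 of~\cite{cn24}. We have added constants to its two objectives, which does not change the minimizers, and we count iterations from $t=0$, as the analysis in~\cite{cn24} does. The minimizers exist by compactness and are unique by strong convexity.

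\begin{algorithm}
\caption{Popov mirror-prox}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\gamma>0$ and arbitrary $x_0,y_0\in X$
\FOR{$t=0,1,\ldots,T$}
\STATE $y_{t+1}=\argmin_{z\in X}[\gamma\ip{F(y_t)}{z}+B_\psi(z,x_t)]$
\STATE $x_{t+1}=\argmin_{z\in X}[\gamma\ip{F(y_{t+1})}{z}+B_\psi(z,x_t)]$
\ENDFOR
\RETURN $y^{(T+1)}=\frac1{T+1}\sum_{t=0}^Ty_{t+1}$
\end{algorithmic}
\end{algorithm}

The point $x_{t+1}$ minimizes over $X$ the function
\begin{equation}\label{eq_h}
h_t(z)=\gamma\ip{F(y_{t+1})}{z-y_{t+1}}+B_\psi(z,x_t).
\end{equation}
We regard $y_{t+1}$ as an approximate minimizer of the same function, and record its error in objective value:
\begin{equation}\label{eq_e}
e_{t+1}=h_t(y_{t+1})-h_t(x_{t+1}).
\end{equation}
We also set $e_0=\frac\alpha2\|y_0-x_0\|^2$. For $t\ge1$, Lemma~\ref{lem_three} applied to $h_{t-1}$ gives $e_t\ge B_\psi(y_t,x_t)$. Hence
\begin{equation}\label{eq_growth}
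e_t\ge\frac\alpha2\|y_t-x_t\|^2,\qquad\forall t\ge0.
\end{equation}

\section{Convergence Rate Analysis}\label{sec_rate}

We first show that each iteration halves the error, up to a term that measures the length of the step.

\begin{lemma}\label{lem_half}
Let Assumptions~\ref{as_set}, \ref{as_lip} and~\ref{as_psi} hold, and let $0<\gamma\le\frac{\alpha}{2L}$. Then, for all $t\ge0$,
\[
2e_{t+1}\le e_t+B_\psi(y_{t+1},x_t).
\]
\end{lemma}
\begin{proof}
The point $y_{t+1}$ minimizes the function $h_t(z)-\gamma\ip{F(y_{t+1})-F(y_t)}{z}$ over $X$. Lemma~\ref{lem_three} for this function, at $z=x_{t+1}$, reads
\begin{align}
e_{t+1}\le{}&\gamma\ip{F(y_{t+1})-F(y_t)}{y_{t+1}-x_{t+1}}\nonumber\\
&-B_\psi(x_{t+1},y_{t+1}).\label{eq_key}
\end{align}
Put $d=\|y_{t+1}-y_t\|$ and $r=\|y_{t+1}-x_{t+1}\|$. Then
\begin{align*}
2e_{t+1}&\le\alpha r(d-r)\le\frac\alpha4d^2\\
&\le\frac\alpha2\|y_t-x_t\|^2+\frac\alpha2\|y_{t+1}-x_t\|^2\\
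&\le e_t+B_\psi(y_{t+1},x_t).
\end{align*}
The first line uses~\eqref{eq_key}, Assumptions~\ref{as_lip} and~\ref{as_psi}, and $2\gamma L\le\alpha$. The second uses the triangle inequality and $(a+b)^2\le2a^2+2b^2$. The third uses~\eqref{eq_growth} and Assumption~\ref{as_psi}.
\end{proof}

The rate of~\cite[Theorem~1]{cn24} now follows.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as_set}--\ref{as_psi}, the output of Algorithm~\ref{algo} with $\gamma=\frac\alpha{2L}$ satisfies, for every $T\ge0$,
\begin{align*}
G(y^{(T+1)})\le{}&\frac{2L}{(T+1)\alpha}\max_{u\in X}B_\psi(u,x_0)\\
&+\frac{L}{T+1}\|y_0-x_0\|^2 .
\end{align*}
\end{theorem}
\begin{proof}
Fix $u\in X$. By Lemma~\ref{lem_three}, the definitions~\eqref{eq_h}--\eqref{eq_e}, and Lemma~\ref{lem_half}, in this order,
\begin{align*}
h_t(u)-B_\psi(u,x_{t+1})&\ge h_t(x_{t+1})\\
&=B_\psi(y_{t+1},x_t)-e_{t+1}\\
&\ge e_{t+1}-e_t .
\end{align*}
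Assumption~\ref{as_mono} gives $h_t(u)\le B_\psi(u,x_t)-\gamma\ip{F(u)}{y_{t+1}-u}$. Thus the potential $V_t=B_\psi(u,x_t)+e_t\ge0$ satisfies
\[
\gamma\ip{F(u)}{y_{t+1}-u}\le V_t-V_{t+1}.
\]
Summing over $t=0,\ldots,T$ and maximizing over $u$ yields
\begin{equation}\label{eq_final}
\gamma(T+1)\,G(y^{(T+1)})\le\max_{u\in X}B_\psi(u,x_0)+e_0 .
\end{equation}
With $\gamma=\frac\alpha{2L}$ and $e_0=\frac\alpha2\|y_0-x_0\|^2$, this is the claim.
\end{proof}

We close the section by comparing the argument with the earlier ones. The number $\delta_t=-h_t(x_{t+1})$ is the residual of~\cite[Lemma~3.1]{nemirovski}, and the task is to bound its sum. Let $\gamma=\frac{\alpha}{2L}$, $a=\|y_{t+1}-x_t\|$ and $b=\|y_t-x_t\|$. The proofs in the first group start from the estimate
\[
\delta_t\le\frac\alpha2\left[r(a+b)-r^2-a^2\right].
\]
The right side is positive when $r=b=2a>0$, so no choice of weights in Young's inequality bounds it by a telescoping difference $c\,(b^2-r^2)$. The proofs in the second group therefore establish separately that $r\le\frac\gamma\alpha\|F(y_{t+1})-F(y_t)\|_*$, which is the Lipschitz property of the prox-mapping.

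We draw on the same optimality conditions, but need no such bound. In Lemma~\ref{lem_half}, the variable $r$ is eliminated by maximizing over it. The distance $b$ is controlled by $e_t$, through the inequality for $h_{t-1}$ that Theorem~\ref{thm} requires in any case. The outcome is $\delta_t\le e_t-e_{t+1}$.

Several ideas here are borrowed. Splitting $y_{t+1}-y_t$ at $x_t$ goes back to Popov's argument~\cite{popov}. Viewing such methods as inexact proximal point iterations is the approach of~\cite{nemirovski,mokhtari}. From that viewpoint, $e_{t+1}$ is a Bregman form of the regularized gap function~\cite{fukushima} of the proximal subproblem, evaluated at $y_{t+1}$.

\section{Examples}\label{sec_examples}

(i)~{\it A prox-mapping that is not Lipschitz.} The argument applies even where the omitted lemma is false. Keep Assumptions~\ref{as_set} and~\ref{as_mono}, and let $\psi$ be merely strictly convex and continuously differentiable. In place of Assumption~\ref{as_lip}, suppose that for all $w,x,y,z\in X$,
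\begin{align}
&2\gamma\ip{F(y)-F(w)}{y-z}\nonumber\\
&\qquad\le2B_\psi(z,y)+B_\psi(y,x)+B_\psi(w,x).\label{eq_rel}
\end{align}
This is a four-point analogue of the relative Lipschitz condition of~\cite{cohen}. The proof of Lemma~\ref{lem_three} is unaffected. Take $e_0=B_\psi(y_0,x_0)$, so that $e_t\ge B_\psi(y_t,x_t)$ for all $t\ge0$. Then~\eqref{eq_key} and~\eqref{eq_rel}, with $(w,x,y,z)=(y_t,x_t,y_{t+1},x_{t+1})$, give the conclusion of Lemma~\ref{lem_half}, and~\eqref{eq_final} follows as before.

For instance, let $X=[-1,1]$, $\psi(z)=z^4/4$ and $F(z)=z^3$. For $|\xi|\le1$, the minimizer of $\xi z+B_\psi(z,0)$ is $-\xi^{1/3}$, which is not Lipschitz in $\xi$. Since $F=\psi'$,
\[
\ip{F(y)-F(w)}{y-z}=B_\psi(z,y)+B_\psi(y,w)-B_\psi(z,w).
\]
Writing $y=m+s$ and $w=m-s$, we also have
\begin{align*}
B_\psi(y,w)+B_\psi(w,y)&=12m^2s^2+4s^4,\\
B_\psi(y,x)+B_\psi(w,x)&=3m^2s^2+\tfrac12s^4+2B_\psi(m,x).
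\end{align*}
Hence $B_\psi(y,w)\le8[B_\psi(y,x)+B_\psi(w,x)]$, and~\eqref{eq_rel} holds with $\gamma=1/16$.

(ii)~{\it The leading constant.} The usual test with a constant mapping shows that the factor $2L/\alpha$ in Theorem~\ref{thm} cannot be lowered. Take $X=[0,1]$, $\psi(z)=z^2/2$, $\alpha=1$, $x_0=y_0=1$ and $F\equiv2L/(T+1)$. Then $x_t=y_t=1-t/(T+1)$ for $t\le T+1$. Therefore $G(y^{(T+1)})=LT/(T+1)^2$, while the theorem gives the bound $L/(T+1)$.

\section{Conclusions}\label{sec_conclusion}
Measuring the error of the Popov step in objective value reduces the rate of~\cite{cn24} to the three-point inequality and one scalar recursion, with no loss in the step size or the constants. The norm enters only in deriving that recursion. It would be interesting to know whether the same potential also shortens the stochastic and H\"older analyses of~\cite{cn25}.

\end{document}
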